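# A Short Identification Proof for a Subclass of Tree Adjoining Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al Seesi, Rajasekaran and Ammar [1] showed that Linked Single Adjoining Tree Adjoining Grammars with tags (LSA-TAG²) can be identified from a structurally complete sample of linked skeletons, using subset and equivalence queries. We give a short proof of this theorem. An example is decomposed by removing layers from its two ends, and the unknown grammar is recovered by partitioning the resulting non-terminals. The proof needs neither a case analysis on pairs of tree types nor a correct order of reductions. It also recovers the final symbols, lowers the time bound, and shows that either kind of query is enough by itself.

**Keywords:** Grammatical Inference, Tree Adjoining Grammars, Structural Examples, Query Learning.

## 1. Introduction

In grammatical inference, a learner must find a grammar for an unknown language from limited information about it. The grammars considered here are Tree Adjoining Grammars (TAGs) [5] with the tags that Kobayashi and Yokomori [7] introduced to model RNA. The information consists of positive structural examples and the answers to queries in the sense of Angluin [2].

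Al Seesi, Rajasekaran and Ammar [1] defined the subclass LSA-TAG². Their main result is that a structurally complete sample, together with subset and equivalence queries, identifies any grammar of this class in time $O(n^3 M\, n!)$. Here $n$ is the size of the sample, and $M \ge 1$ is the number of decompositions that their algorithm finds, which they bound by $O(2^n)$. With an equivalence oracle and no time limit, one could simply try all grammars. The substance of the result is therefore that the sample confines the search to a finite list of controlled length. The proof in [1] uses five decomposition functions, selected by eight conditions, and an induction with 25 cases in both its base and its step. It then argues that some order of pairwise tree reductions reaches the unknown language.

Two older ideas lead to a shorter proof. The first comes from regular inference: an automaton can be obtained from the canonical automaton of a structurally complete sample by partitioning the states. See Fu and Booth [4], Pao and Carr [8], and Dupont, Miclet and Vidal [3]. The reductions of [1] already draw on this idea, and our Lemma 5.2 is the classical argument applied directly. The second is to treat a grammar whose derivations are chains as a finite automaton, as Takada [9] did with control sets. TAGs with one adjoining node per tree were studied by Uemura et al. [10], and Kato, Seki and Kasami [6] described them by rules on tuples of strings.

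In this paper, we add two observations. The nodes that have no terminal children are determined by the labels, so they can be ignored until the labels are known. Once they are ignored, every decomposition is described by one bit per layer of the example. We keep the three-phase plan of [1] but replace its procedures, and we obtain the identification theorem with running time $O(n!/c^n)$ for every constant $c \ge 1$. No result of the cited papers is assumed.

Section 2 recalls the model, and Section 3 encodes its trees. Section 4 gives the algorithm. Section 5 proves identification, Section 6 bounds the running time, and Section 7 concludes.

## 2. Model Definition

We use the model of [1]. A grammar has terminals, non-terminals, a starting symbol $S$, a set $F$ of final non-terminals, and finitely many *elementary trees*, each of which is initial or auxiliary. All leaves carry terminals, except that an auxiliary tree has one *foot*, a leaf with the same label as the root. The path from the root to the foot is the *backbone*.

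**Definition:** The grammar is an LSA-TAG² if the following hold.

1. An initial tree consists of a root labeled $S$ and its terminal children.
2. The internal nodes of an auxiliary tree lie on its backbone.
3. Each elementary tree has exactly one tagged non-terminal node.
4. The terminal leaves of each elementary tree are linked to one another.
5. An internal node may lack terminal children only if it is the root and its child is tagged, or it is tagged and its child is the foot. In either case, the node and its child must have different labels.

As in [1, Section 6], every elementary tree has at least one terminal leaf. Non-terminal labels other than those of the root, the foot and the tagged node have no effect on derivations, and we disregard them.

An auxiliary tree $\beta$ can be *adjoined* at a tagged node that has the same label as the root of $\beta$. The old tag is erased, the subtree at that node is replaced by $\beta$, and the root of the removed subtree is identified with the foot of $\beta$. Links are retained, and no new ones are made. The only tagged node of the result is that of $\beta$.

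A *derivation* is thus a sequence $\alpha, \beta_1, \dots, \beta_k$ with $k \ge 0$, where $\alpha$ is initial and each $\beta_i$ is adjoined at the tagged node of its predecessor. The language $L(G)$ consists of the yields of the derived trees whose tagged node has its label in $F$.

## 3. Preliminaries

Let $G'$ be the unknown grammar. The query SUBSET($G$) tells whether $L(G) \subseteq L(G')$, and EQUIV($G$) tells whether $L(G) = L(G')$. Neither returns a counterexample.

The **skeleton** of a derived tree is obtained by erasing its tag and its non-terminal labels. It keeps the terminals and the links. The sample $S^+$ is a finite, nonempty list of skeletons of derived trees of $G'$, and $n$ is their total number of terminal leaves.

In [1], a sample is **structurally complete** if it represents every possible adjoining operation. We need only the following consequence:

> One derivation can be chosen for each example so that every elementary tree of $G'$ occurs in at least one chosen derivation.

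Consider a backbone edge from a node $v$ to its child $v'$. Let $x$ and $y$ be the strings of terminal children of $v$ to the left and to the right of $v'$. If both are empty, the edge is **bare**. Otherwise it carries the **layer** $(x,y)$. The **word** of a path is the sequence of its layers from top to bottom, with bare edges skipped. We write $\lambda$ for the empty word.

The tagged node of an auxiliary tree divides the backbone into an upper path and a lower path, either of which may be a single node. The **code** of the tree is $(X,U,D,Y)$, where $X$ labels the root and the foot, $Y$ labels the tagged node, and $U$ and $D$ are the words of the upper and lower paths.

**Lemma 3.1:** For any non-terminals $X, Y$ and any words $U, D$ that are not both empty, the model allows exactly one auxiliary tree with code $(X,U,D,Y)$.

**Proof:** Each of the two paths has one end labeled $X$ and the other labeled $Y$. Restriction 5 says precisely that an edge may be bare only if it is the whole of one of these paths and $X \ne Y$. Hence a path with a nonempty word has exactly one edge per layer. A path with the empty word is a single node if $X=Y$, and a single bare edge if $X \ne Y$. This determines both paths. Joining them, tagging their common node and linking all terminal leaves gives a tree that satisfies the restrictions. □

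We may therefore specify auxiliary trees by their codes.

In a derived tree, the internal nodes form a single path, and the children of the lowest one are the leaves of the initial tree. The word of this path can be read from the skeleton $E$, and we denote it by $W(E)$. Each layer of $W(E)$ comes from one occurrence of an auxiliary tree. Call two layers **linked** if their leaves are linked. By restriction 4, this happens exactly when they come from the same occurrence.

## 4. The Inference Algorithm

### 4.1 The Decompose Phase

The function in Box 1 takes an example $E$ and a bit string $b$ of length $|W(E)|$.

> **Decompose($E,b$)**
>
> - Output the initial tree whose leaves are the children of the lowest internal node of $E$.
> - Read $b$ from left to right. On 0, remove the top remaining layer of $W(E)$. On 1, remove the bottom one.
> - List the layers in order of removal, and divide the list into maximal runs of linked layers. Let $k$ be the number of runs.
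> - Let $U_i$ and $D_i$ be the layers of run $i$ that were removed by 0 and by 1 respectively, each in their original top-to-bottom order.
> - Output the codes $(Z_{i-1},U_i,D_i,Z_i)$ for $i=1,\dots,k$, where $Z_0=S$ and $Z_1,\dots,Z_k$ are new non-terminals.

*Box 1. The Decompose function*

For example, suppose that $W(E)$ consists of four layers $p\,q\,r\,s$, of which only $p$ and $s$ are linked to each other. The string 0110 removes $p,s,r,q$ in this order and gives
$$(S,p,s,Z_1),\qquad (Z_1,\lambda,r,Z_2),\qquad (Z_2,q,\lambda,Z_3).$$

A **decomposition** of $S^+$ is obtained by choosing one bit string for each example and collecting the outputs. Different examples share no non-terminal except $S$. This phase generates all decompositions.

### 4.2 The Reduce and Verify Phases

For each decomposition, the reduce phase tries every partition of its non-terminals and every choice of blocks to be final. It replaces each non-terminal by its block, takes the block of $S$ as the starting symbol, and drops repetitions. We call the resulting grammars **candidates**. By Lemma 3.1, each candidate is an LSA-TAG².

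The verify phase outputs the first candidate $G$ for which EQUIV($G$) is true.

## 5. Identification Proof

We show that the unknown grammar is itself a candidate.

**Lemma 5.1:** Let $\alpha,\beta_1,\dots,\beta_k$ be a derivation of an example $E$, and let $U_i$ and $D_i$ be the upper and lower words of $\beta_i$. For some bit string $b$, Decompose($E,b$) outputs $\alpha$ and the codes $(Z_{i-1},U_i,D_i,Z_i)$, $i=1,\dots,k$.

**Proof:** The first step of Decompose outputs $\alpha$. Adjoining $\beta_i$ inserts its backbone at the current tagged node. Hence, by induction, after $i$ adjoinings the word above the tagged node is $U_1\cdots U_i$ and the word below it is $D_i\cdots D_1$. In particular,
$$W(E)=U_1U_2\cdots U_k\,D_k\cdots D_2D_1 .$$
Take
$$b=0^{|U_1|}1^{|D_1|}\;0^{|U_2|}1^{|D_2|}\cdots 0^{|U_k|}1^{|D_k|}.$$
This string removes $U_1$ from the top and $D_1$ from the bottom, then $U_2$ and $D_2$, and so on. Each $\beta_i$ contributes at least one layer, and two layers are linked exactly when they belong to the same index $i$. So run $i$ consists of $U_i$, removed by 0, and $D_i$, removed by 1. □

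**Lemma 5.2:** If $S^+$ is structurally complete, then some candidate has the same elementary trees and final symbols as $G'$, up to renaming non-terminals and discarding those that occur in no tree.

**Proof:** Choose derivations of the examples that together use every elementary tree of $G'$. Take the decomposition that Lemma 5.1 gives for them.

Define a map $f$ on its non-terminals. Put $f(S)=S$, and in each example let $f(Z_i)$ be the label of the tagged node of $\beta_i$. Since $\beta_i$ was adjoined at the tagged node of its predecessor, its root has the label $f(Z_{i-1})$. Thus the code of $\beta_i$ is
$$(f(Z_{i-1}),\,U_i,\,D_i,\,f(Z_i)).$$

Partition the non-terminals by their value under $f$, and name each block by that value. Make a block final if its name is final in $G'$. By Lemma 3.1, the trees of this candidate are exactly those that occur in the chosen derivations. These are all the elementary trees of $G'$. □

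**Theorem 5.3:** Given a structurally complete sample of an LSA-TAG² $G'$, the algorithm halts and outputs an LSA-TAG² $G$ with $L(G)=L(G')$.

**Proof:** There are finitely many candidates, and by Lemma 5.2 at least one passes the equivalence query. □

This completes the identification proof, which has used no subset query. The following supplement shows that one can do without equivalence queries instead.

**Observation 5.4:** The verify phase can be carried out with subset queries alone.

**Proof:** Let $G_1,\dots,G_r$ be the candidates that pass SUBSET. By Lemma 5.2, the union of their languages is $L(G')$. All candidates have the same initial trees, so the usual union construction for automata applies.

Keep these initial trees, with root $S$. In the codes and final sets of the $G_j$, rename the non-terminals so that no two grammars share one and $S$ becomes a new symbol $S_j$. Collect all these codes and final symbols. Add $(S,U,D,Y)$ for each code $(S_j,U,D,Y)$, and make $S$ final if some $S_j$ is final. By Lemma 3.1, the result is an LSA-TAG².

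The first adjoining, if there is one, selects some $G_j$, and the derivation then stays in $G_j$. The yield depends only on the initial tree and the sequence of pairs $(U,D)$. Hence this grammar generates $\bigcup_j L(G_j)=L(G')$. □

## 6. Time Complexity

**Decompose Phase:** Every layer contains a terminal leaf, and the leaves of the initial trees belong to no layer. The sample therefore has fewer than $n$ layers. So there are at most $2^n$ decompositions, and each has at most $n$ non-terminals, including $S$.

**Reduce Phase:** A set of at most $n$ elements has at most $j^n/j!$ partitions into $j$ blocks, since numbering the blocks turns each partition into $j!$ different maps to $\{1,\dots,j\}$. There are $2^j$ choices of final blocks. For every $x>0$ we have $e^{xj}\ge (xj)^n/n!$, that is, $j^n\le n!\,e^{xj}/x^n$. The number $K$ of candidates, counted with repetitions, therefore satisfies
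$$K\;\le\;2^n\sum_{j\ge1}\frac{2^j j^n}{j!}\;\le\; n!\left(\frac2x\right)^{n}\sum_{j\ge0}\frac{(2e^x)^j}{j!}\;=\;n!\left(\frac2x\right)^{n}e^{2e^x}.$$
For a constant $c\ge1$, the choice $x=4c$ gives $K=O\big(n!/(2c)^n\big)$.

**Verify Phase:** Either version asks at most one query per candidate. As in [1], a query counts as one step.

Each occurrence of an auxiliary tree has at least one layer and at most one bare edge, so the sample has $O(n)$ nodes. Partitions can be listed by placing each non-terminal in turn in an existing block or in a new one. The work per candidate is thus polynomial in $n$, and the spare factor $2^{-n}$ in the bound on $K$ absorbs it. We have proved the following.

**Theorem 6.1:** For every constant $c\ge1$, the algorithm runs in time $O(n!/c^n)$, with either version of the verify phase. In particular, it meets the bound $O(n^3M\,n!)$ of [1], whatever the value of $M\ge1$.

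## 7. Conclusion

We have given a short proof of the identification theorem of [1], with the same grammar class and the same input, and within the same time bound. One code covers all five types of auxiliary tree distinguished there. One bit string replaces the case analysis of the decomposition, and one partition replaces the search for an order of reductions. The final symbols, which the algorithm of [1] does not produce, are found along with the partition.

The running time is still superexponential. We end with two questions.

- Which conditions on the grammar, met by RNA models in practice, allow a suitable partition to be found in polynomial time?
- Can the argument be extended to the TYPE5 trees of [7], which LSA-TAG² does not cover? This extension is posed in [1].
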